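# A Short Proof That Contrastive Learning Benefits Robustness against Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Xue, Whitecross and Mirzasoleiman (2022) showed that contrastive representations of data with compact, distinguishable sub-classes have one prominent singular direction per sub-class, and that a linear head trained on them resists label noise. We give a short proof of their representation theorem and of both of their robustness theorems. The idea is to compare the Gram matrix of the representations with the matrix that averages over sub-classes. The averaging matrix is close to the normalized augmentation graph and is a feasible solution of the contrastive problem, so every optimal solution is close to it. The proof needs two elementary lemmas, and no Perron–Frobenius theory or eigenvector perturbation theorem. It also improves $\sqrt\delta$ to $\delta$ in both robustness bounds, where $\delta$ measures compactness, and extends exact label recovery to connected sub-classes.

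## 1. Introduction

Labels collected at scale are often wrong, and deep networks have enough capacity to memorize the mistakes (Zhang et al., 2017). One effective remedy is to learn representations without labels by contrastive learning (Chen et al., 2020), and to use the labels only afterwards (Ghosh & Lan, 2021).

Xue, Whitecross and Mirzasoleiman (2022), henceforth XWM, explained this effect in the augmentation graph model of HaoChen et al. (2021). Their result has three parts:

1. The representation matrix has a few prominent singular directions, which align with the clean labels.
2. A ridge-regularized linear head has small error under Gaussian label noise.
3. The same head recovers every clean training label when many labels are flipped.

Their proof follows the eigenvectors of the graph through nine lemmas and two corollaries. It first treats disconnected sub-classes, using the Eckart–Young–Mirsky theorem, Perron–Frobenius theory and a bound on the entries of a Perron vector. It then restores the edges between sub-classes, using the perturbation theorems of Weyl and Wedin. We know of no other proof.

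In this work, we show that the eigenvectors need not be located. Let $P$ be the matrix that replaces each coordinate of a vector by its sub-class average. The assumptions say that the normalized adjacency matrix is close to $P$ entry by entry. Contrastive learning returns a Gram matrix at least as close to the adjacency matrix as $P$ is, so this Gram matrix is also close to $P$. Up to a scalar and a small error, the linear head therefore averages the labels in each sub-class. Averaging preserves clean labels, suppresses Gaussian noise, and turns flipped labels into a plurality vote.

The same argument covers connected and disconnected sub-classes of any sizes. Its only tools from matrix theory are the spectral theorem and the min–max principle.

## 2. Additional Related Work

**Contrastive learning and label noise.** The augmentation graph and the identity (2) below are due to HaoChen et al. (2021). The description of the learned Gram matrix as a best low-rank approximation also appears in HaoChen et al. (2022). Cui et al. (2023) study a different question in this model, namely the use of noisy labels during pre-training. Das & Sanghavi (2023) and Jeong & Chung (2024) analyze self-distillation with noisy labels, assuming a block-structured Gram matrix. The latter work explicitly interprets training as label averaging. Here, as in XWM, the structure of the Gram matrix has to be derived from the contrastive loss.

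**Low-rank approximation and ridge regression.** Our individual tools are standard. Comparing a minimizer with a planted solution by the triangle inequality is common in spectral clustering; see, for example, Zhou & Amini (2019). Stability of ridge regression under a change of Gram matrix was studied by Cortes et al. (2010), and Lemma A.2 is a calculation of that kind. We also use, and reprove in one line, the maximum principle of Fan (1949). Our contribution is to show that these tools, applied to the averaging matrix, give all three results of XWM.

## 3. Problem Formulation and Background

The augmented examples $x_1,\dots,x_n$ are partitioned into $\bar K$ sub-classes, each contained in one of $K$ classes. The smallest and largest sub-classes have sizes $n_{\min}$ and $n_{\max}$. The rows of $Y\in\mathbb R^{n\times K}$ are the clean one-hot labels, and $\hat Y=Y+\Delta Y$ holds the observed labels.

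We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order.

### 3.1. Self-supervised Contrastive Learning

**Augmentation graph.** A random natural example $x^*$ produces the augmentation $x_i$ with probability $\mathcal A(x_i|x^*)$. The edge weights, degrees and normalized adjacency matrix are

$$
w_{ij}=\mathbb E_{x^*}\big[\mathcal A(x_i|x^*)\mathcal A(x_j|x^*)\big],\qquad d_i=\sum_j w_{ij},\qquad \bar A_{ij}=\frac{w_{ij}}{\sqrt{d_id_j}}.
$$

By Jensen's inequality, $\sum_{i,j}w_{ij}y_iy_j=\mathbb E_{x^*}\big(\sum_i\mathcal A(x_i|x^*)y_i\big)^2$ lies between $0$ and $\sum_i d_iy_i^2$ for every $y\in\mathbb R^n$. Hence

$$
0\preceq\bar A\preceq I. \tag{1}
$$

**Contrastive loss.** For a representation $f$ with values in $\mathbb R^p$, let $F\in\mathbb R^{n\times p}$ have rows $\sqrt{d_i}\,f(x_i)^\top$. Completing the square in the spectral contrastive loss gives

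$$
\mathfrak C(f)=-2\sum_{i,j}w_{ij}f(x_i)^\top f(x_j)+\sum_{i,j}d_id_j\big(f(x_i)^\top f(x_j)\big)^2
=\|\bar A-FF^\top\|_F^2-\|\bar A\|_F^2. \tag{2}
$$

From now on $p\ge\bar K$, the *representation matrix* $F$ is any global minimizer of $\|\bar A-FF^\top\|_F$, and $G=FF^\top$.

This is the setting that XWM analyze in their Appendices A.1 and A.2. Their text omits the factors $\sqrt{d_i}$, which are needed both for (2) and for their bounds (see our Appendix B).

### 3.2. Training the Linear Head with Label Noise

For $\beta>0$, the head $\hat W$ minimizes $\|\hat Y-FW\|_F^2+\beta\|W\|_F^2$. Thus $\hat W=(F^\top F+\beta I)^{-1}F^\top\hat Y$, and the predictions are

$$
F\hat W=H\hat Y,\qquad H=(G+\beta I)^{-1}G. \tag{3}
$$

The matrix $H$ is symmetric and satisfies $0\preceq H\preceq I$.

## 4. Contrastive Learning Averages Out Label Noise

We use the two assumptions of XWM throughout, and number the statements of this section to match theirs. Weights within a sub-class are positive, and indices may coincide.

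**Assumption 4.1 (Compact sub-class structure).** There is $\delta\in[0,1)$ such that $w_{sj}\le(1+\delta)w_{tj}$ whenever $j,s,t$ lie in one sub-class.

**Assumption 4.2 (Distinguishable sub-class structure).** There is $\xi\in[0,1)$ such that $w_{ij}\le\xi w_{st}$ whenever $i,j$ lie in different sub-classes and $s,t$ lie in one sub-class.

Our bounds are expressed through

$$
\kappa=\frac{n}{n_{\min}},\qquad \eta=\delta+\kappa\xi,\qquad \varepsilon=2\sqrt{\bar K}\,\eta.
$$

XWM treat two cases: $\xi=0$, and balanced sub-classes, for which $\kappa=\bar K$. In both, $\varepsilon=2\bar K^{1/2}\delta+2\bar K^{3/2}\xi$. This is $\mathcal O(\delta+\xi)$ in their notation, which absorbs factors depending on $\bar K$ and $p$.

### 4.1. Properties of the Representation Matrix

**Theorem 4.3.** *Let $s_1\ge s_2\ge\cdots$ be the singular values of $F$. Let $U$ be the orthogonal projection onto the span of its first $\bar K$ left singular vectors. Then:*

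*(a) $1-\varepsilon\le s_i\le1$ for $i\le\bar K$;*

*(b) $\sum_{i>\bar K}s_i^2\le\bar K\delta$, and hence $\sum_{i>\bar K}s_i\le\sqrt{(p-\bar K)\bar K\delta}$;*

*(c) $\|UY\|_F^2\ge(1-4\varepsilon^2)\|Y\|_F^2$.*

All proofs are in Appendix A. XWM state the bound $\mathcal O(\sqrt\delta+\xi)$ for the sum of the remaining singular values, while their appendix estimates the sum of the squares. Part (b) gives the bound for both sums and shows that the term $\xi$ is unnecessary.

### 4.2. Gaussian Label Noise

**Theorem 4.4.** *If the columns of $\Delta Y$ are drawn from $\mathcal N(0,\sigma^2I_n/K)$, then*

$$
\mathbb E\,\frac1n\|Y-F\hat W\|_F^2\le
\underbrace{\Big(\frac{\beta}{1+\beta}\Big)^2+\varepsilon}_{\text{bias}^2}
+\underbrace{\sigma^2\frac{\bar K}{n}\Big(\frac1{1+\beta}\Big)^2+\sigma^2\frac{\bar K}{n}\cdot\frac{\delta}{4\beta}}_{\text{variance}}.
$$

The two leading terms are those of XWM. Their remainders are $\mathcal O(\delta+\xi)$ for the bias and $\sigma^2\mathcal O((\sqrt\delta+\xi)/\beta)$ for the variance, so their theorem follows.

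### 4.3. Label Flipping

Now let the rows of $\hat Y$ be one-hot. Let $c_{\max}$ be the largest share of a sub-class's mislabeled examples that receive the same wrong label. Put

$$
\rho=\frac{n_{\max}}{n_{\min}},\qquad \theta=\frac{1+2\beta}{\beta}\sqrt\kappa\,\varepsilon .
$$

**Theorem 4.5 (Asymmetric Noise).** *Suppose that one of the following holds.*

*(i) Every sub-class has at least $(1-\alpha)n_{\min}$ correct labels and at most $\alpha c_{\max}n_{\max}$ copies of each wrong label, and*

$$
\alpha<\frac{1-\rho\theta}{1+\rho c_{\max}}.
$$

*(ii) At most a fraction $\alpha$ of every sub-class is mislabeled, and*

$$
\alpha<\frac{1-\theta}{1+c_{\max}}.
$$

*Then every row of $F\hat W$ has its unique largest entry at the clean label.*

Case (i) gives the theorem of XWM. They take $\xi=0$ and require $\alpha<1/(1+\rho c_{\max})-\mathcal O(\sqrt\delta/\beta)$. Their hidden constant depends on $\rho$ and includes the factor $(1+\beta)\sqrt{n_{\max}(p-1)}$ (their Appendix A.4). For $\xi=0$ we have $\theta\le 2\bar K\sqrt\rho\,(1+2\beta)\delta/\beta$, since $\kappa\le\rho\bar K$. Our remainder is thus linear in $\delta$ and does not grow with $n$ or $p$.

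The two counting conditions in (i) are exactly those used in XWM's Lemma A.7. Their statement describes $\alpha$ as the overall noise rate, but an overall rate alone cannot guarantee recovery of every label. Appendix B gives a counterexample and treats flips placed uniformly at random.

Case (ii) shows that imbalance does not affect the leading term when the noise rate is bounded in each sub-class. Taking $c_{\max}=1/(K-1)$ gives the following.

**Corollary 4.6 (Symmetric Noise).** *If the noise is symmetric and affects at most a fraction $\alpha<\frac{K-1}{K}(1-\theta)$ of every sub-class, then the head predicts all clean training labels.*

For $\xi=0$ and fixed $\beta$, this implies XWM's tolerance of $\frac{K-1}{K+\rho-1}-\mathcal O(\sqrt\delta)$.

## 5. Conclusion

With compact and distinguishable sub-classes, the Gram matrix learned by contrastive learning is close to the sub-class averaging matrix. This follows from an estimate of the degrees and the optimality of the representation. Together with a trace bound, it yields the representation theorem and both robustness theorems of XWM, with explicit constants.

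## References

Chen, T., Kornblith, S., Norouzi, M., and Hinton, G. A simple framework for contrastive learning of visual representations. *ICML*, 2020.

Cortes, C., Mohri, M., and Talwalkar, A. On the impact of kernel approximation on learning accuracy. *AISTATS*, 2010.

Cui, J., Huang, W., Wang, Y., and Wang, Y. Rethinking weak supervision in helping contrastive learning. *ICML*, 2023. arXiv:2306.04160.

Das, R. and Sanghavi, S. Understanding self-distillation in the presence of label noise. arXiv:2301.13304, 2023.

Eckart, C. and Young, G. The approximation of one matrix by another of lower rank. *Psychometrika*, 1:211–218, 1936.

Fan, K. On a theorem of Weyl concerning eigenvalues of linear transformations I. *PNAS*, 35:652–655, 1949.

Ghosh, A. and Lan, A. Contrastive learning improves model robustness under label noise. *CVPR Workshops*, 2021.

HaoChen, J. Z., Wei, C., Gaidon, A., and Ma, T. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021. arXiv:2106.04156.

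HaoChen, J. Z., Wei, C., Kumar, A., and Ma, T. Beyond separability: Analyzing the linear transferability of contrastive representations to related subpopulations. arXiv:2204.02683, 2022.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 58:13–30, 1963.

Jeong, H. and Chung, H. W. Rethinking self-distillation: Label averaging and enhanced soft label refinement with partial labels. arXiv:2402.10482, 2024.

Xue, Y., Whitecross, K., and Mirzasoleiman, B. Investigating why contrastive learning benefits robustness against label noise. *ICML*, PMLR 162:24851–24871, 2022. arXiv:2201.12498.

Zhang, C., Bengio, S., Hardt, M., Recht, B., and Vinyals, O. Understanding deep learning requires rethinking generalization. *ICLR*, 2017.

Zhou, Z. and Amini, A. A. Analysis of spectral clustering algorithms for community detection: the general bipartite setting. *JMLR*, 20, 2019. arXiv:1803.04547.

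## A. Analysis by Sub-class Averaging

### A.1. Comparison with the Averaging Matrix

Let $P_{ij}=1/m$ if $i$ and $j$ lie in the same sub-class of size $m$, and let $P_{ij}=0$ otherwise. Then $P$ is the orthogonal projection onto the vectors that are constant on each sub-class. It has rank $\bar K$, and $PY=Y$.

**Lemma A.1.**

*(a) If $i$ lies in a sub-class of size $m$, then $\|(\bar A-P)e_i\|\le\eta/\sqrt m$.*

*(b) $\|G-P\|\le\varepsilon$.*

*(c) $G\preceq\bar A$, and $\|Gu\|\le\|\bar Au\|$ for every $u$.*

*Proof.* (a) Put $\tau=\delta+(\kappa-1)\xi$, and let $j$ lie in the sub-class of $i$. In $d_i=\sum_s w_{si}$, the $m$ terms from this sub-class are within a factor $1+\delta$ of $w_{ij}$. The other $n-m\le(\kappa-1)m$ terms are each at most $\xi w_{ij}$. Hence

$$
\frac{m\,w_{ij}}{1+\delta}\le d_i\le(1+\tau)\,m\,w_{ij}.
$$

The same bounds hold for $d_j$, so

$$
1-\tau\le\frac1{1+\tau}\le m\bar A_{ij}\le1+\delta. \tag{4}
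$$

In particular, $|\bar A_{ij}-P_{ij}|\le\tau/m$.

If $j$ lies in another sub-class, of size $m'$, then Assumption 4.2 gives $m\,w_{ij}\le\xi d_i$ and $m'w_{ij}\le\xi d_j$. So $0\le\bar A_{ij}\le\xi/\sqrt{mm'}$. Summing squares over $j$, and using $\tau\ge(\bar K-1)\xi$, we get

$$
m\|(\bar A-P)e_i\|^2\le\tau^2+(\bar K-1)\xi^2\le(\tau+\xi)^2=\eta^2.
$$

(b) Squaring (a) and summing over $i$ gives $\|\bar A-P\|_F\le\sqrt{\bar K}\,\eta$. Since $P$ is positive semidefinite of rank $\bar K\le p$, it equals $F_0F_0^\top$ for some $F_0\in\mathbb R^{n\times p}$. By the optimality of $F$,

$$
\|G-P\|\le\|G-\bar A\|_F+\|\bar A-P\|_F\le2\|\bar A-P\|_F\le\varepsilon .
$$

(c) The gradient $-4(\bar A-G)F$ of (2) vanishes at the minimizer. Thus $\bar A\Pi=G\Pi=G$, where $\Pi$ is the orthogonal projection onto the column space of $F$. Transposing gives $G=\Pi\bar A$, so $\|Gu\|\le\|\bar Au\|$. Also $\bar A-G=(I-\Pi)\bar A(I-\Pi)\succeq0$ by (1). ∎

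The next lemma says that $(1+\beta)H$ acts almost like $P$.

**Lemma A.2.** *If $Pv=v$ and $Pu=0$, then*

$$
\|(1+\beta)Hv-v\|\le\varepsilon\|v\|,\qquad \|Hu\|\le\frac1\beta\|(\bar A-P)u\|.
$$

*Proof.* By (3),

$$
(G+\beta I)\big((1+\beta)Hv-v\big)=\beta(G-P)v,\qquad (G+\beta I)Hu=Gu.
$$

Since $\|(G+\beta I)^{-1}\|\le1/\beta$, the first claim follows from Lemma A.1(b). The second follows from Lemma A.1(c) and $\bar Au=(\bar A-P)u$. ∎

### A.2. Singular Values and Alignment (Proof of Theorem 4.3)

Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $G$, with orthonormal eigenvectors $v_1,\dots,v_n$. Then $\lambda_i=s_i^2$, and at most $p$ of these are nonzero.

(a) We have $\lambda_1\le1$ because $G\preceq\bar A\preceq I$. By Lemma A.1(b), a unit vector $x$ satisfies $x^\top Gx\ge1-\varepsilon$ if $Px=x$, and $x^\top Gx\le\varepsilon$ if $Px=0$. These subspaces have dimensions $\bar K$ and $n-\bar K$, so the min–max principle gives

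$$
\lambda_i\ge1-\varepsilon\quad(i\le\bar K),\qquad \lambda_i\le\varepsilon\quad(i>\bar K). \tag{5}
$$

Since $\lambda_i\le s_i\le1$, part (a) follows.

(b) For a sub-class $S$, put $T_S=\sum_{i\in S}w_{ii}/d_i$. By (4), $T_S\le1+\delta$. Let $q_S$ be the unit vector supported on $S$ with entries proportional to $d_i^{-1/2}$. Since $w_{ij}\ge w_{ii}/(1+\delta)$ for $i,j\in S$,

$$
q_S^\top\bar Aq_S=\frac{\sum_{i,j\in S}w_{ij}/(d_id_j)}{\sum_{j\in S}1/d_j}\ge\frac{T_S}{1+\delta}\ge T_S-\delta .
$$

The matrix $Q=\sum_Sq_Sq_S^\top$ is an orthogonal projection of rank $\bar K$, so the numbers $\|Qv_i\|^2$ lie in $[0,1]$ and sum to $\bar K$. Therefore $\operatorname{Tr}(QG)=\sum_i\lambda_i\|Qv_i\|^2\le\sum_{i\le\bar K}\lambda_i$. Using $G\preceq\bar A$, we obtain

$$
\sum_{i>\bar K}\lambda_i\le\operatorname{Tr}\big((I-Q)G\big)\le\operatorname{Tr}\big((I-Q)\bar A\big)=\sum_S\big(T_S-q_S^\top\bar Aq_S\big)\le\bar K\delta .
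$$

Cauchy–Schwarz gives the bound on $\sum_{i>\bar K}s_i$.

(c) By (5), $\|(I-U)G\|\le\varepsilon$. Applying $I-U$ to $Y=GY+(P-G)Y$ gives $\|(I-U)Y\|_F\le2\varepsilon\|Y\|_F$. The claim follows by Pythagoras. ∎

### A.3. Error under Gaussian Noise (Proof of Theorem 4.4)

The $K$ noise columns are centered and have covariance $\sigma^2I/K$, so

$$
\mathbb E\|Y-H\hat Y\|_F^2=\|Y-HY\|_F^2+\sigma^2\sum_{i=1}^n\Big(\frac{\lambda_i}{\lambda_i+\beta}\Big)^2 .
$$

For the bias, apply Lemma A.2 to each column of $Y$ and use $\|Y\|_F^2=n$. If $\varepsilon\le1$, this gives

$$
\frac1n\|Y-HY\|_F^2\le\Big(\frac{\beta+\varepsilon}{1+\beta}\Big)^2\le\Big(\frac\beta{1+\beta}\Big)^2+\varepsilon .
$$

If $\varepsilon>1$, the final bound holds because $\|I-H\|\le1$.

For the variance, each of the first $\bar K$ terms of the sum is at most $(1+\beta)^{-2}$, since $\lambda_i\le1$. Each later term is at most $\lambda_i/(4\beta)$, since $(\lambda_i+\beta)^2\ge4\lambda_i\beta$. By Theorem 4.3(b), the later terms total at most $\bar K\delta/(4\beta)$. ∎

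### A.4. Accuracy under Label Flipping (Proof of Theorem 4.5)

Fix an example $i$ with clean label $k$, in a sub-class $S$ of size $m$. Write $e_i=v+u$ with $v=Pe_i$, so that $\|v\|=1/\sqrt m$ and $Pu=0$.

The vector $(\bar A-P)u$ is column $i$ of $\bar A-P$ minus the average of the columns indexed by $S$. By Lemma A.1(a), its norm is at most $2\eta/\sqrt m\le\varepsilon/\sqrt m$. Lemma A.2 now gives

$$
\|(1+\beta)He_i-v\|\le\Big(1+\frac{1+\beta}\beta\Big)\frac\varepsilon{\sqrt m}\le\frac\theta{\sqrt n}. \tag{6}
$$

Fix $\ell\ne k$, and let $z$ be column $k$ of $\hat Y$ minus column $\ell$. Its entries lie in $\{0,\pm1\}$, so $\|z\|\le\sqrt n$. Moreover, $m\,v^\top z$ is the number of examples in $S$ labeled $k$ minus the number labeled $\ell$. In case (i),

$$
m\,v^\top z\ge n_{\min}\big(1-\alpha(1+\rho c_{\max})\big)>n_{\max}\theta\ge m\theta .
$$

In case (ii),

$$
m\,v^\top z\ge m\big(1-\alpha(1+c_{\max})\big)>m\theta .
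$$

In either case, (6) and the symmetry of $H$ yield

$$
(1+\beta)\big[(F\hat W)_{ik}-(F\hat W)_{i\ell}\big]=(1+\beta)(He_i)^\top z\ge v^\top z-\theta>0 .
$$

∎

## B. Remarks on the Original Statements

The proofs above do not depend on this section.

**The scaling of $F$ is necessary.** Take $\bar K$ equally likely natural examples, each augmented uniformly over its own sub-class of size $n/\bar K$. Then $\delta=\xi=0$, $d_i=1/n$ and $G=P$. The unscaled matrix with rows $f(x_i)^\top$ has Gram matrix $nP$, so its nonzero singular values are $\sqrt n$. A head trained on it has variance $\sigma^2\frac{\bar K}n\big(\frac n{n+\beta}\big)^2$, which violates XWM's Theorem 4.4 for $n>1$ and large $\sigma$. Their statements must therefore refer to the matrix in (2), as their proofs do.

**An overall noise rate is not enough.** In the same example, take $K=2$ and $\bar K=4$, and flip every label in one sub-class. The overall rate is $1/4$, below $1/(1+\rho c_{\max})=1/2$. Yet the output $P\hat Y/(1+\beta)$ is wrong on that entire sub-class.

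**Flips placed at random.** Suppose the $\alpha n$ mislabeled examples form a uniformly random subset. Hoeffding (1963) showed that the mean of $m$ draws without replacement from a population in $[0,1]$ exceeds the population mean by $t>0$ with probability at most $e^{-2mt^2}$. So, with probability at least $1-\bar Ke^{-2n_{\min}t^2}$, every sub-class has noise rate at most $\alpha+t$. On this event, Theorem 4.5(ii) applies with $\alpha+t$ in place of $\alpha$.

**Constants for disconnected sub-classes.** For $\xi=0$, the bias and alignment estimates in XWM's appendix have constants that do not grow with $\bar K$. Our argument gives this too, with one further textbook fact: a best rank-$p$ approximation of a positive semidefinite matrix in Frobenius norm keeps its $p$ largest eigenvalues (Eckart & Young, 1936).

Indeed, $\bar A-P$ is then block diagonal, and each block has Frobenius norm at most $\delta$ by (4). So $\|\bar A-P\|\le\delta$. By the min–max principle, all eigenvalues of $\bar A$ after the first $\bar K$ are at most $\delta$. Hence $\|\bar A-G\|\le\delta$ and $\|G-P\|\le2\delta$. Appendix A uses $\varepsilon$ only through $\|G-P\|\le\varepsilon$ and $2\eta\le\varepsilon$. When $\xi=0$, all our results therefore hold with $\varepsilon=2\delta$.
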